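# Latent Polynomial Chaos: Optimal Rates and Exponential Convergence for Hölder Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogates that combine an encoder with a polynomial chaos expansion (PCE) represent an uncertain output as a polynomial of degree $\ell$ in $m$ Gaussian latent variables. We study the best accuracy in distribution that such a surrogate can reach, for outputs whose density on $[0,1]^k$ is $s$-Hölder and bounded below. For each fixed $m\ge k$, the optimal worst-case Wasserstein error is $\ell^{-m(s+1)/(2k)+o(1)}$. Every additional latent variable thus raises the order of convergence. For $m=\ell$ the optimal error is $e^{-\Theta(\ell)}$, however small $s>0$ is. Moreover, each such density is exactly the law of a bounded function of a Gaussian sequence whose chaos expansion converges geometrically. The lower bound on the density cannot be dropped. The results concern best approximation and do not provide a training algorithm.

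**MSC codes:** 41A25, 41A63, 49Q22, 60E05, 65C99

## 1 Introduction

Representing a distribution by a polynomial in Gaussian variables is a basic tool of uncertainty quantification, going back to Wiener [1]. Classically, these variables are the inputs of the system. Fast convergence then requires a smooth model, and each further input makes the expansion more expensive.

Latent surrogates change this setting. In PCE-Net, Fink Shustin et al. [2] encode the input as a Gaussian vector and fit a PCE to the output, with a penalty that matches distributions. The latent dimension becomes a design parameter. They set it by hand, and leave its selection, together with joint learning of the two stages, to future work. Behind both questions lies a third: what accuracy can a given degree and latent dimension deliver?

Consider a scalar output with a positive Lipschitz density on an interval. One Gaussian variable generates it exactly through the quantile map, so further variables appear redundant. With one variable, the best worst-case error at degree $\ell$ is $\ell^{-1+o(1)}$. We show that it is $\ell^{-m+o(1)}$ with $m$ variables, and exponentially small with $\ell$ variables. Latent dimension can therefore take the place of smoothness.

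To state the problem, let $\gamma_m$ be the standard Gaussian measure on $\mathbb R^m$. Let $\mathcal P_{\ell,m}$ consist of the polynomial maps $\mathbb R^m\to\mathbb R^k$ of total degree at most $\ell$. Let $\mathcal F$ be the class of $s$-Hölder densities on $[0,1]^k$ that are bounded below, with the uniform bounds of Assumption 1. For a fixed $p\in[1,\infty)$, we study

$$\mathcal E(\ell,m)=\sup_{f\in\mathcal F}\ \inf_{P\in\mathcal P_{\ell,m}}W_p(f,P_\#\gamma_m).$$

We determine the exponent of $\mathcal E(\ell,m)$ for every fixed $m\ge k$. We also determine $\log\mathcal E(\ell,m)$ up to constant factors for all $k\le m\le\ell$, once $\ell$ is large.

**Outline.** Section 2 gives background and discusses earlier work. Section 3 states the results and their consequences. Appendices A and B prove the upper bounds, and Appendix C proves the lower bounds.

## 2 Preliminaries

**Notation.** We identify densities with measures, write $T_\#\mu$ for a pushforward, and denote the Wasserstein distance by $W_p$. The normal distribution function $\Phi$ acts coordinatewise. For finite $p$, the norm $\|\cdot\|_p$ is taken under the Gaussian measure. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ depend only on $p$ and the parameters $k,s,\Lambda$ of $\mathcal F$.

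### 2.1 Encoders

Suppose the output $Y=F(X)$ has density $f$. Call an *encoder* any Markov kernel that draws $Z$ given $X$ so that $Z$ has overall law $\gamma_m$. For every $P$,

$$\inf_{\text{encoders}}\big(\mathbb E|F(X)-P(Z)|^p\big)^{1/p}=W_p(f,P_\#\gamma_m).$$

Indeed, each encoder gives a coupling. Conversely, an optimal coupling lifts by disintegration to a joint law of $(Y,Z)$, and the encoder can draw $Z$ conditionally on $Y=F(X)$.

Thus $\mathcal E$ is the error of an ideal, jointly optimized encoder and PCE, whatever the dimension of $X$ or the regularity of $F$. The encoders of [2] are Gaussian kernels given by neural networks, a restriction that our upper bounds do not address.

### 2.2 Polynomial Chaos Expansion

Each component of $P\in\mathcal P_{\ell,m}$ has $N=\binom{\ell+m}{m}$ coefficients. Such polynomials resolve frequencies up to about $\sqrt\ell$.

**Lemma 1.** *Let $G(z)=\int e^{i\langle\xi,z\rangle}d\nu(\xi)$ take values in $\mathbb R^k$, where $\nu$ is a finite complex vector measure on $\mathbb R^m$. Some $P\in\mathcal P_{\ell,m}$ satisfies*

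$$\|G-P\|_p\le2^{-\ell}\|\nu\|+|\nu|\{|\xi|^2>\ell/(30p)\}.$$

*Proof.* The degree-$\ell$ Taylor polynomial of $e^{i\langle\xi,z\rangle}$ has $L^p$ error at most

$$\frac{\big(|\xi|\sqrt{p(\ell+1)}\big)^{\ell+1}}{(\ell+1)!}\le\Big(\frac{e^2p|\xi|^2}{\ell+1}\Big)^{(\ell+1)/2}.$$

Integrate these polynomials over $|\xi|^2\le\ell/(30p)$ and take the real part. ∎

### 2.3 Related Prior Work

Fitting a PCE to a distribution was studied in [3], with Wasserstein losses in [4], and as a learning problem in [5].

The closest approximation theory is that of Baptista et al. [6], which builds on [7]. They bound the distributional error by the error of approximating a fixed transport map, so their rates come from the regularity of that map. Zech and Marzouk [8] obtain exponential polynomial rates for triangular maps between analytic densities. Westermann and Zech [9] obtain algebraic rates for finitely smooth densities through polynomial density surrogates. For ReLU generators, space-filling constructions trade network size against latent dimension [10, 11]. We know of no earlier polynomial rate for a fixed smoothness class that improves with surplus latent variables.

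Our proofs use the heat-flow transport of Kim and Milman [12]. Lemma 4 is a version of the Wasserstein smoothing estimates of Niles-Weed and Berthet [13]. Proposition 3 adapts the restriction to circles used by Diakonikolas et al. [14]. The worst-case lower bounds follow the classical entropy method.

## 3 Latent Polynomial Chaos

**Assumption 1.** Fix $k\ge1$, $s>0$ and $\Lambda\ge2$, and put $s_0=\lceil s\rceil-1$. The class $\mathcal F$ consists of the probability densities $f\ge1/\Lambda$ on $[0,1]^k$ whose derivatives of order at most $s_0$ are bounded by $\Lambda$, and whose derivatives of order $s_0$ are $(s-s_0)$-Hölder with constant $\Lambda$.

**Theorem 1 (fixed latent dimension).** *For every $m\ge k$, $\eta>0$ and $\ell\ge2$,*

$$c_m\big(\ell^{m/2}\log^{m+2}\ell\big)^{-(s+1)/k}\le\mathcal E(\ell,m)\le C_{m,\eta}\,\ell^{-m(s+1)/(2k)+\eta}.$$

**Theorem 2 (growing latent dimension).**

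*(a) For all $\ell\ge1$ and $m\ge k$, with constants independent of both,*

$$c\,(N\log N)^{-(s+1)/k}\le\mathcal E(\ell,m)\le C(1+\ell/m)^{-cm}.$$

*In particular, $N^{-C}\lesssim\mathcal E(\ell,m)\lesssim N^{-c}$ for $k\le m\le\ell$, and $\mathcal E(\ell,\ell)=e^{-\Theta(\ell)}$.*

*(b) Every $f\in\mathcal F$ is exactly the density of a function $Y$ of an independent standard Gaussian sequence with the following property. For each $p<\infty$ and $\ell\ge1$, a polynomial $P_\ell$ of degree at most $\ell$ in the first $\ell$ variables satisfies*

$$\|Y-P_\ell\|_p\le Ce^{-c\ell}.$$

*In particular, the Wiener chaos expansion of $Y$ converges geometrically in $L^2$.*

*Remark.* By Theorem 1, no fixed finite number of variables gives (b) with constants uniform over $\mathcal F$.

Both theorems fail if the lower bound on the density is simply removed, even for $C^\infty$ densities.

**Proposition 3.** *Let the support of a law $\mu$ be the union of two disjoint nonempty compact sets. Then $W_p(\mu,P_\#\gamma_m)\ge c_\mu\ell^{-1/p}$ for all $m,\ell\ge1$ and $P\in\mathcal P_{\ell,m}$.*

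**Why latent variables help.** A polynomial of degree $\ell$ can distinguish about $\ell^{m/2}$ cells of latent space, and describing $f$ at resolution $h$ takes $h^{-k}$ cells. Equating these numbers predicts Theorem 1.

The obstacle is that a smooth map must pass between cells, and these passages carry far more probability than the permitted error. We therefore make them part of the target law. For fixed $m$, we spread their mass with a small bounded density and correct it by reweighting. For growing $m$, we make their contribution small in a Hölder norm and cancel it by a fixed-point argument.

**Properties of the optimal expansions.**

- For fixed $m\ge k$, the error is $N^{-(s+1)/(2k)+o(1)}$. Overestimating the latent dimension does not worsen the exponent in the number of coefficients.
- The upper bounds also control the errors in all moments of order at most $p$, by Hölder's inequality. They control the Gaussian-kernel maximum mean discrepancy used in [2], which is at most $W_1/\sigma$ at bandwidth $\sigma$.
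- Projecting any estimator $\hat f$ onto the PCE laws in $W_p$ gives error at most $2W_p(f,\hat f)+\mathcal E(\ell,m)$, up to the optimization tolerance. Hence $\ell=m=O(\log n)$ preserves any algebraic rate in the sample size $n$.

## 4 Conclusions

For positive Hölder densities on a cube, the order of convergence of an optimal PCE is proportional to its latent dimension $m\ge k$. Degree and latent dimension of order $\log(1/\varepsilon)$ suffice for accuracy $\varepsilon$.

We have not determined the constant in the exponential rate, the rates for $m<k$, or whether $m\gg\ell$ permits faster than exponential convergence. It also remains open whether efficient training with Gaussian encoders can attain these rates.

## References

1. N. Wiener, *The homogeneous chaos*, Amer. J. Math. 60 (1938).
2. P. Fink Shustin, S. Ubaru, M. J. Zimoń, S. Lu, V. Kalantzis, L. Horesh, H. Avron, *PCE-Net: High dimensional surrogate modeling for learning uncertainty*, arXiv:2202.05063.
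3. C. Desceliers, R. Ghanem, C. Soize, *Maximum likelihood estimation of stochastic chaos representations from experimental data*, Int. J. Numer. Methods Eng. 66 (2006).
4. R. Gruhlke, M. Eigel, *Generative modeling with low-rank Wasserstein polynomial chaos expansions*, arXiv:2203.09358.
5. S. Chen, J. Li, Y. Li, A. R. Zhang, *Learning polynomial transformations*, arXiv:2204.04209.
6. R. Baptista, B. Hosseini, N. B. Kovachki, Y. Marzouk, A. Sagiv, *An approximation theory framework for measure-transport sampling algorithms*, arXiv:2302.13965.
7. A. Sagiv, *The Wasserstein distances between pushed-forward measures with applications to uncertainty quantification*, arXiv:1902.05451.
8. J. Zech, Y. Marzouk, *Sparse approximation of triangular transports, Part I*, Constr. Approx. 55 (2022).
9. J. Westermann, J. Zech, *Measure transport via polynomial density surrogates*, arXiv:2311.04172.
10. B. Bailey, M. Telgarsky, *Size-noise tradeoffs in generative networks*, NeurIPS 2018.
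11. Y. Yang, Z. Li, Y. Wang, *On the capacity of deep generative networks for approximating distributions*, Neural Networks 145 (2022).
12. Y.-H. Kim, E. Milman, *A generalization of Caffarelli's contraction theorem via (reverse) heat flow*, Math. Ann. 354 (2012).
13. J. Niles-Weed, Q. Berthet, *Minimax estimation of smooth densities in Wasserstein distance*, arXiv:1902.01778.
14. I. Diakonikolas, D. M. Kane, T. Pittas, N. Zarifis, *The optimality of polynomial regression for agnostic learning under Gaussian marginals*, arXiv:2102.04401.

## Appendix A. Fixed Latent Dimension

Here constants may also depend on $m$, on $\eta$, on the derivative order $j$, and on an arbitrarily large exponent $A$. Derivative bounds are asserted for every $j\ge1$.

### A.1 Smoothing and Reweighting

**Lemma 4.** *For $f\in\mathcal F$ and small $t>0$, there is a smooth probability density $f_t\gtrsim1$ on $[0,1]^k$ such that*

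$$\|f_t-f\|_\infty\lesssim t^{\min(s,1)},\qquad\|D^jf_t\|_\infty\lesssim t^{-j},\qquad W_p(f,f_t)\lesssim t^{s+1}.$$

*Proof.* Extend $f$ to $\mathbb R^k$ with comparable Hölder norm. Take $K\in C_c^\infty(\mathbb R)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil+1$. Convolve with $t^{-1}K(\cdot/t)$ in each variable in turn.

The $i$th convolution changes the function by $\partial_iV_i$. Here $V_i$ is the convolution of the preceding function, in variable $i$, with $\Theta(\cdot/t)$, where $\Theta$ is the compactly supported primitive of $K-\delta_0$. The moments of $\Theta$ of orders $0,\dots,\lceil s\rceil$ vanish, so $|V_i|\lesssim t^{s+1}$. Restrict to the cube and normalize, by a factor $1+O(t^{s+1})$. This defines $f_t$ and gives the first two bounds.

Subtract from $V_i$ its linear interpolant between the faces $y_i=0$ and $y_i=1$. Then $f_t-f$ is the divergence of a field of size $O(t^{s+1})$ with zero boundary flux, plus a mean-zero function of that size. Integrating one variable at a time writes this remainder in the same form. Finally, the Benamou–Brenier bound gives $W_p\le\|V\|_\infty/c$ when two densities are at least $c$ and differ by $\operatorname{div}V$ with zero flux. ∎

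**Lemma 5.** *Let $B\ge2$ and $0<\tau\le1/\log B$. Let $w\ge1/2$ be a probability density with respect to $\gamma_m$, with $\|w-1\|_\infty\lesssim\tau$ and $\|D^jw\|_\infty\lesssim\tau B^j$. There is a smooth $T:\mathbb R^m\to\mathbb R^m$ with*

$$\|D^jT\|_\infty\lesssim B^{j-1},\qquad\|T_\#\gamma_m-w\gamma_m\|_{\rm TV}\lesssim e^{-B}.$$

*Proof.* Let $O_t$ be the Ornstein–Uhlenbeck semigroup. By the continuity equation, the flow of $V_t=-\nabla\log O_tw$ carries $w\gamma_m$ to $(O_tw)\gamma_m$. Let $T$ be the inverse of this flow at time $B$. The spectral gap of $O_t$ gives the total variation bound.

In Mehler's formula, derivatives can be placed either on $w$ or on the Gaussian kernel. Hence

$$\|D^jO_tw\|_\infty\lesssim\tau e^{-t}\min(B,1+t^{-1/2})^j.$$

The same bound holds for $\log O_tw$, because $O_tw\ge1/2$. Therefore

$$\int_0^\infty\|DV_t\|_\infty\,dt\lesssim\tau\log B\le1,\qquad\int_0^\infty\|D^jV_t\|_\infty\,dt\lesssim B^{j-1}\quad(j\ge2).$$

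Every derivative of the rescaled field $BV_t(\cdot/B)$ thus has a bounded time integral. Gronwall's inequality and induction on $j$ bound all derivatives of $BT(\cdot/B)$. ∎

### A.2 A Staircase Generator

**Lemma 6.** *Let $m\ge k$ and $0<\eta<1$. For a large integer $M$, put $L=M^k$, $h=M^{-m}$ and $\tau=L^{-\eta}$. Let $g$ be a probability density on $[0,1]^k$ with $\|g-1\|_\infty\lesssim\tau$ and $\|D^jg\|_\infty\lesssim h^{-j}$. There is a smooth $G:\mathbb R^m\to[0,1]^k$ with*

$$\|D^jG\|_\infty\lesssim L^{(1+\eta)j},\qquad\|G_\#\gamma_m-g\|_{\rm TV}\lesssim L^{-A}.$$

*Proof.* Put $n=m-k$, $H=M^{-n}=Lh$ and $B=L/\tau$.

*Step 1: the staircase.* Order the grid $\{0,1/M,\dots,1-1/M\}^k$ as $a_1,\dots,a_L$, with consecutive points adjacent. Define a path $a$ on $[0,1]$ as follows. On the $i$th interval of length $1/L$ it equals $a_i$, except during the last fraction $\tau$ when $i<L$. There it moves along the segment to $a_{i+1}$ using the smooth step

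$$\sigma(x)=\frac1{1+e^{\cot\pi x}},\qquad0<x<1.$$

Choose a smooth $1/L$-periodic function $0\le\chi_0\le1$, supported inside the first fraction $1-\tau$ of each interval, with mean $\beta\ge1-2\tau$. Both $a$ and $\chi_0$ can be taken with $j$th derivatives $O(B^j)$. For $x\in[0,1]^n$ and $u\in[0,1]^k$, set

$$\Psi(x,u)=\sum_{r=1}^nM^{1-r}a(x_r)+Hu,\qquad\chi(x)=\prod_{r=1}^n\chi_0(x_r).$$

The map $\Psi$ takes values in $[0,1]^k$. On each component of $\operatorname{supp}\chi$ it has the form $y_0+Hu$ with $y_0\in H\mathbb Z^k$, and these subcubes tile the cube. Thus

$$\Psi_\#(\chi\,dx\,du)=\beta^n\,dy.\tag{1}$$

Let $q$ be the density of $\Psi_\#(dx\,du)$. Suppose $V$ has density at most $D$ on the cube and $x$ is independent and uniform. Then $a(x)+V/M$ has density at most $(1+2\tau)D$. Indeed, the stationary parts contribute at most $D$. Each move has probability $\tau/L$ and conditional density at most $LD$, and each subcube of side $1/M$ takes part in at most two moves. Induction and (1) give

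$$\beta^n\le q\le(1+2\tau)^n.\tag{2}$$

*Step 2: regularity of $q$.* Condition on the stationary or moving piece containing each $x_r$. The coordinates of $\Psi$ are then independent. Each is $Hu_i$ plus a sum of at most $n$ independent variables. Every summand is either a constant in $H\mathbb Z$ or has the form $b+b'\sigma(X)$, with $X$ uniform and $b,b'\in H\mathbb Z$.

Since $\sigma^{-1}(t)=\pi^{-1}\operatorname{arccot}\log((1-t)/t)$, the distribution function $F$ of each summand satisfies

$$|F^{(j)}(t)|\lesssim\operatorname{dist}(t,H\mathbb Z)^{-j}.\tag{3}$$

The sum also satisfies (3). To see this, fix $t$ at distance $d$ from $H\mathbb Z$. Split each law smoothly into a part within $d/(2n)$ of the lattice and a part at distance at least $d/(4n)$. The convolution of the near parts has no mass near $t$. Every other term contains a far part, whose distribution function has $j$th derivative $O(d^{-j})$ everywhere.

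Adding $Hu_i$ gives the density $(F(y_i)-F(y_i-H))/H$. Taking products and removing the conditioning, we get

$$|\partial^\alpha q(y)|\lesssim H^{-k}\prod_i\operatorname{dist}(y_i,H\mathbb Z)^{-\alpha_i}.$$

Now $|\Phi^{(j)}(v)|\lesssim(1+|v|)^j\min(\Phi(v),1-\Phi(v))$. Hence $v\mapsto q(y_0+H\Phi(v))$ has all derivatives $O(L^{n+1})$ on $|v|\le2\log L$. Interpolating with (2) on unit balls shows that its $j$th derivatives are $O(L^j)$ on $|v|\le1+\log L$. The same bound holds for $g(y_0+H\Phi(v))$, because $H/h=L$.

*Step 3: reweighting.* Let $0\le\zeta\le1$ be a cutoff with bounded derivatives, equal to one on $|v|\le\log L$ and zero on $|v|\ge1+\log L$. On $\mathbb R^n\times\mathbb R^k$, define

$$w_0(z,v)=1+\beta^{-n}\chi(\Phi(z))\,\zeta(v)\,(g-q)\big(\Psi(\Phi(z),\Phi(v))\big).$$

The last factor is $O(\tau)$. On the support of $\chi\circ\Phi$ it is locally independent of $z$. Step 2 and $L=\tau B$ therefore give $\|w_0-1\|_\infty\lesssim\tau$ and $\|D^jw_0\|_\infty\lesssim\tau B^j$.

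Without $\zeta$, identity (1) shows that $\Psi\circ\Phi$ pushes $w_0\gamma_m$ to $q+(g-q)=g$. The cutoff changes this measure by $O(L^{-A})$ in total variation. Normalize $w_0$, apply Lemma 5, and take $G=\Psi\circ\Phi\circ T$. The chain rule gives $\|D^jG\|_\infty\lesssim B^j$. ∎

### A.3 The Upper Bound in Theorem 1

Keep the notation of Lemma 6 and put $t=\tau^{1/\min(s,1)}$. Let $S$ be the Knothe–Rosenblatt map from the uniform law on the cube to $f_t$.

Its inverse consists of conditional distribution functions, with $j$th derivatives $O(t^{-j})$. The Jacobian of this inverse is triangular, with diagonal bounded below. Differentiating the inverse relation gives $\|D^jS\|_\infty\lesssim t^{-C_0j}$, where $C_0$ depends only on $k$.

Put $h'=ht^{-C_0}$, which is at most $t$ for small $\eta$. The density $g=(f_{h'}/f_t)\circ S$ satisfies the hypotheses of Lemma 6, and $S_\#g=f_{h'}$. The resulting map $\widetilde G=S\circ G$ has

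$$W_p(f,\widetilde G_\#\gamma_m)\lesssim L^{-m(s+1)/k+C\eta},\qquad\|D^j\widetilde G\|_\infty\lesssim\widetilde B^j,$$

where $\widetilde B=L^{1+C\eta}$ and the constant $C$ in these exponents does not depend on $\eta$.

Cut $\widetilde G$ off smoothly outside $|z|\le\widetilde B$, at an $L^p$ cost of $O(L^{-A})$. Its Fourier transform is then $O(\widetilde B^m\min(1,(\widetilde B/|\xi|)^j))$ for every $j$. Lemma 1 approximates it within $O(L^{-A})$ whenever $\ell\ge\widetilde B^{2+\eta}$. Choose the largest admissible $M$. Since $\eta$ is arbitrarily small, the upper bound follows. ∎

## Appendix B. Growing Latent Dimension

After enlarging $\Lambda$, we may assume $s\le1/2$. For $k\le m<4k+2$, the upper bound in Theorem 2(a) follows from Theorem 1. We therefore take $4k+2\le m\le\infty$. No constant below depends on $m$.

Put $\Omega=(0,1)^k$. Distances in the output space use the maximum norm, and $d(y)$ is the distance to $\Omega^c$. The function $d$ is concave on $\Omega$. Distances in the latent space are Euclidean.

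### B.1 Multiscale Mixtures

Let $U$ have $k$ independent coordinates, each a sum of four independent uniform variables on $[-1/2,1/2]$. We generate $U$ from $4k$ Gaussian variables using $\Phi$.

For $\theta=(a,b)$ with $b>0$, let $\kappa_\theta$ be the density of $a+bU$. This is a $C^2$ tensor spline supported in $|y-a|\le2b$. Write $[\varphi]_b=|\varphi|+b|\nabla\varphi|$. If the second coordinate of $\theta'$ is comparable to $b$, then

$$[\kappa_\theta]_b\lesssim b^{-k},\qquad[\kappa_\theta-\kappa_{\theta'}]_b\lesssim b^{-k-1}|\theta-\theta'|.\tag{4}$$

We use the interior Hölder norm

$$\|g\|_*=\sup_\Omega|g|+\sup_{0<|y-y'|\le d(y)/2}\frac{d(y)^s\,|g(y)-g(y')|}{|y-y'|^s}.$$

If $G_b$ is a $C^1$ function vanishing where $d<b$, for each dyadic $b$, then

$$[G_b]_b\le D\,(b/d)^s\ \text{ for all }b\quad\Longrightarrow\quad\Big\|\sum_bG_b\Big\|_*\lesssim D.\tag{5}$$

This follows by summing $(b/d)^s$ over $b\le d$, and $(b/d)^s\min(1,|y-y'|/b)$ over all dyadic $b$.

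A *node of level $j$* is a pair $Q=(y_Q,h_Q)$ with $h_Q=2^{-j}$, $y_Q\in h_Q\mathbb Z^k$ and $d(y_Q)>6h_Q$. Give it the reference weight

$$v_Q=h_Q^k\big(h_Q/d(y_Q)\big)^s.$$

For $h\lesssim b\le d(y)$, comparison with the integral of $d^{-s}$ gives

$$\sum_{h_Q=h}v_Q\lesssim h^s,\qquad\sum_{h_Q=h,\ |y_Q-y|\lesssim b}v_Q\lesssim h^sb^kd(y)^{-s}.\tag{6}$$

For the second bound, either $d\asymp d(y)$ on the region of integration, or $d(y)\asymp b$ and the integral is $O(b^{k-s})$.

Let $\mathcal K$ be the set of probability densities $g$ on $\Omega$ with $\|g-f\|_*\le1/(2\Lambda)$. It is convex, and compact for locally uniform convergence by Arzelà–Ascoli.

**Lemma 7.** *Each $g\in\mathcal K$ has a representation $g=\sum_Qw_Q\kappa_Q$ with $c_1v_Q\le w_Q\le C_1v_Q$. Each weight $w_Q$ depends continuously on $g$.*

*Proof.* By (4)–(6), the function $V=\sum v_Q\kappa_Q$ has $\|V\|_*\lesssim1$. Choose $c_1>0$ so that $g_1=g-c_1V\ge0$ for every $g\in\mathcal K$. Extend $g_1$ by zero outside $\Omega$.

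For $y\in h\mathbb Z^k$, let $\alpha(y,h)$ be the minimum of $g_1$ on the closed cube of radius $6h$ about $y$. It vanishes unless $(y,h)$ is a node. The functions $h^k\kappa_{(y,h)}$ form a partition of unity, so

$$g^{(h)}=\sum_y\alpha(y,h)\,h^k\kappa_{(y,h)}$$

tends to $g_1$ on $\Omega$ as $h\to0$. Also $g^{(1)}=0$.

The cubic spline refinement coefficients are $(1,4,6,4,1)/8$. When $g^{(2h)}$ is expanded at scale $h$, its coefficient at $y$ is therefore a convex combination of values $\alpha(y',2h)$ with $|y'-y|\le2h$.

The coefficient of $g^{(h)}-g^{(2h)}$ at $y$ is consequently nonnegative, and vanishes unless $(y,h)$ is a node. It is at most the oscillation of $g_1$ within distance $14h$ of $y$, which is $O((h/d(y))^s)$. Sum over dyadic $h$ and add $c_1V$. Continuity follows from that of the minima. ∎

Integration shows that $\sum w_Q=1$. We next assign a region of latent space to each term of this mixture.

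### B.2 Cells in the Latent Space

We choose a small $\eta\le1$, then a large integer $J_0\ge\max(5,1/\eta)$, and finally a small $\delta$. Constants may depend on $\eta$ and $J_0$ once these are fixed. They do not depend on $\delta$ before Section B.4.

Nodes of level below $J_0$ are *coarse*, and the others are *fine*. For $J=J_0,4J_0,16J_0,\dots$, *group $J$* consists of the nodes of levels $J\le j<4J$. It has at most $2^{4kJ}$ members.

Besides the variables generating $U$, we have one variable $z_0$ and a vector $z$ of dimension $m'=m-4k-1$. Group $J$ uses the first $n$ coordinates of $z$, where

$$n=\min(m',\lfloor\eta J\rfloor),\qquad\rho=\rho_J=\sqrt{\eta J}.$$

Balls in these coordinates are regarded as cylinders in the space of $z$.

**Placement.** Let $D_J\subset\mathbb R^n$ be the ball of radius $\rho$ about $20\rho e_1$. For $c\in D_J$ and $0<x\le1$, the volume formula for a ball and $n\le\rho^2$ give

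$$e^{-C_2\eta J}x^n\le\gamma_n(B(c,x\rho))\le e^{C_2\eta J}x^n,\tag{7}$$

with an absolute constant $C_2$. For $R\le\rho$, dilation about $c$ shows that the derivative of $\log\gamma_n(B(c,R))$ with respect to $\log R$ is at most $n+22\rho^2$. Hence

$$\gamma_n(B(c,R'))\le(R'/R)^{23J}\gamma_n(B(c,R))\qquad(R\le R'\le\rho).\tag{8}$$

Define $x_Q$ by $x_Q^n=C_1v_Qe^{C_2\eta J}$. By (6),

$$\sum_{Q\text{ in group }J}(4x_Q)^n\lesssim e^{(C_2+2)\eta J}2^{-sJ}.$$

Fix $\eta$ and $J_0$ so that this sum is less than one for every group.

In decreasing order of $x_Q$, choose $c_Q\in D_J$ outside the earlier balls $B(c_{Q'},4x_{Q'}\rho)$. Comparing volumes shows that this is possible. The balls $B(c_Q,2x_Q\rho)$ are then disjoint. Their first coordinates lie in $[18\rho_J,22\rho_J]$, so different groups are disjoint too. The centers do not depend on $g$.

For $g\in\mathcal K$, define $R_Q$ by $\gamma_n(B(c_Q,R_Q))=w_Q$. It is continuous in $g$, and (7) gives

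$$\rho\,e^{-CJ/n}\le R_Q\le x_Q\rho.\tag{9}$$

Call $B(c_Q,R_Q)$ the *core* of $Q$, and $B(c_Q,(1+\delta)R_Q)$ its *zone*. The zones are pairwise disjoint.

**Smooth indicators.** For group $J$, put $r=\lceil\delta^{-4}J\rceil$. Let $\Gamma_r$ be the distribution function of the median of $2r+1$ independent standard exponential variables.

Its density is proportional to $(1-e^{-t})^re^{-(r+1)t}$, so $\Gamma_r$ is log-concave. Also $\Gamma_r(\log2)=1/2$. Hoeffding's inequality and a union bound give, respectively,

$$\min(\Gamma_r(t),1-\Gamma_r(t))\le e^{-4r(e^{-t}-1/2)^2},\qquad1-\Gamma_r(t)\le e^{-rt/2}\quad(t\ge3).\tag{10}$$

Define $t_Q$ by $\Gamma_r(t_Q)=h_Q$. The first bound gives $0<\log2-t_Q\lesssim\delta^2$. Set

$$\lambda_Q(z)=\Gamma_r\big(t_Q|z-c_Q|^2/R_Q^2\big),\qquad\chi_Q=1-\lambda_Q.$$

Up to a null set, the core is $\{\lambda_Q\le h_Q\}$.

**Lemma 8.** *For small $\delta$, the following hold.*

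*(i) For every fine node $Q$ and $u\ge1$,*

$$\Pr\{z\text{ in the zone of }Q,\ \delta h_Q<\lambda_Q\le uh_Q\}\lesssim\delta u^{s/2}w_Q.$$

*(ii) On the zone of $Q$, we have $\sum_{Q'\ne Q}\chi_{Q'}\le\delta h_Q$. Outside all zones, $\sum_Q\chi_Q\le\delta$.*

*(iii) The sum of the $\chi_Q$ over all groups after $J$ has $L^p$ norm $O(2^{-sJ/p})$.*

*Proof.* (i) On $[t_Q,\log2]$, the concave function $\log\Gamma_r$ increases by at least $J/2$. Its chord from $t_Q$ to any other $t\le\log2$ therefore has slope $\gtrsim J/\delta^2$. Thus

$$\Gamma_r(t)=uh_Q\le1/2\quad\Longrightarrow\quad|t-t_Q|\lesssim\delta^2|\log u|/J.$$

Taking $u=\delta$ and using (8) gives $\Pr\{\lambda_Q\le\delta h_Q\}\ge(1-C\delta)w_Q$.

For $1\le u\le1/(2h_Q)$, the same argument bounds the mass of $\{\lambda_Q\le uh_Q\}$ within the zone by $u^{C\delta}w_Q$. For larger $u$ we have $\log u\ge J/2$, and the whole zone has mass at most $(1+\delta)^{23J}w_Q\le u^{C\delta}w_Q$. Subtract the lower bound and use $u^{C\delta}-1\lesssim\delta u^{s/2}$.

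(ii) Let $Q'$ belong to group $J'$. Outside its zone, the argument of $\Gamma_r$ is at least $\log2+\delta$. By (10),

$$\chi_{Q'}\le e^{-cJ'/\delta^2}.\tag{11}$$

If $z$ lies in a zone of a group $J>J'$, its first coordinate gives $|z-c_{Q'}|\ge7\rho_J$. Since $R_{Q'}\le\rho_{J'}$, the argument is then at least $24J/J'$. The second bound in (10) gives $\chi_{Q'}\le e^{-J/\delta^4}$. Sum these estimates using the bound on the size of each group.

(iii) By (i) with $u=1/h_Q$, the zone of $Q$ has mass $O(h_Q^{-s/2}w_Q)$. By (6), the zones of the groups after $J$ have total mass $O(2^{-sJ})$. At each point, at most one term comes from a zone containing that point. By (11), the remaining terms sum to at most $2^{-J}$. ∎

### B.3 An Exact Generator

Let $W$ be the total weight of the coarse nodes. Define a step function $\theta_0^*(z_0)$ that takes the coarse nodes as values, in a fixed order, with probabilities $w_Q/W$. These probabilities are bounded below, so the jump points are bounded. They depend continuously on $g$.

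Let $\theta_0$ be the convolution of $\theta_0^*$ with the centered normal density of variance $\delta^2$. It takes values in the convex hull of the coarse nodes, and $\mathbb E|\theta_0-\theta_0^*|\lesssim\delta$. Define

$$\theta=(a,b)=\theta_0+\sum_{Q\text{ fine}}\chi_Q\,(Q-\theta_0),\qquad Y=a+bU.\tag{12}$$

For comparison, let $\theta^*=Q$ on the core of $Q$, and $\theta^*=\theta_0^*$ outside all cores. Then $\Pr\{\theta^*=Q\}=w_Q$ for every node, so $\mathbb E\kappa_{\theta^*}=g$. The density of $Y$ is therefore $g+\Delta(g)$, where

$$\Delta(g)=\mathbb E(\kappa_\theta-\kappa_{\theta^*}).$$

**Lemma 9.** *For small $\delta$, we have $Y\in\Omega$ and $\|\Delta(g)\|_*\lesssim\delta$, uniformly over $g\in\mathcal K$.*

*Proof.* By Lemma 8(ii), $\theta=\theta_0+O(\delta)$ outside all zones. On the zone of $Q$,

$$\theta=(1-\lambda_Q)Q+\lambda_Q\theta_0+O(\delta h_Q),\qquad b\asymp h_Q+\lambda_Q,\qquad|a-y_Q|\lesssim b.\tag{13}$$

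All nodes lie in the convex set $\{(a,b):d(a)\ge6b>0\}$. For small $\delta$ it follows that $d(a)\ge5b>0$ everywhere. Hence $\kappa_\theta$ is supported where $d\ge3b$, and $Y\in\Omega$.

We split the expectation into three parts and apply (5) to each.

*Outside all zones.* Both kernels have scale comparable to one. By (4), the contribution has $C^1$ norm $O(\delta+\mathbb E|\theta_0-\theta_0^*|)=O(\delta)$. It vanishes in a fixed neighborhood of the boundary.

*Where $\lambda_Q\le\delta h_Q$.* Here $\theta^*=Q$ and $|\theta-Q|\lesssim\delta h_Q$. The contribution is supported within $3h_Q$ of $y_Q$, and its $[\cdot]_{h_Q}$ bound is $O(\delta w_Qh_Q^{-k})$. By (6), the sum over nodes with $h_Q=h$ has bound $O(\delta(h/d)^s)$.

*The rest of the zones.* We estimate the two kernels separately. By Lemma 8(i), the kernel $\kappa_{\theta^*}$ equals $\kappa_Q$ on an event of probability $O(\delta w_Q)$, which gives the preceding bound again. Otherwise it is a coarse kernel, on an event of total probability $O(\delta\sum h_Q^{-s/2}w_Q)=O(\delta)$.

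Assign $\kappa_\theta$ to the dyadic scale $\beta$ with $\beta\le b<2\beta$. By (13), the zone of $Q$ contributes at $y$ on this scale only if

$$d(y)\ge3\beta,\qquad h_Q\lesssim\beta,\qquad\lambda_Q\lesssim\beta,\qquad|y_Q-y|\lesssim\beta.$$

Lemma 8(i), (4) and (6) bound $[\cdot]_\beta$ of the total contribution by

$$C\beta^{-k}\sum_{h\lesssim\beta}\delta\,(\beta/h)^{s/2}\,h^s\beta^kd(y)^{-s}\lesssim\delta\,(\beta/d(y))^s,$$

where the sum is over dyadic $h$. ∎

Fix $\delta$ so that $\|\Delta(g)\|_*\le1/(2\Lambda)$. Since $\int\Delta(g)=0$, the map $g\mapsto f-\Delta(g)$ sends $\mathcal K$ into itself.

This map is continuous. If $g_i\to g$, each radius and jump point converges, and Lemma 8(iii) controls the tails of (12) uniformly. The corresponding variables $Y$ thus converge in probability. Their densities are bounded in $\|\cdot\|_*$, so they converge locally uniformly.

The Schauder–Tychonoff theorem gives a fixed point, which satisfies $g+\Delta(g)=f$. For this $g$, the variable $Y$ has density exactly $f$. Its construction does not depend on $p$.

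### B.4 The Upper Bounds in Theorem 2

Let $Y_J$ be obtained by deleting the groups after $J$ from (12). It depends on at most $4k+1+J$ variables, and Lemma 8(iii) gives

$$\|Y-Y_J\|_p\lesssim2^{-sJ/p}.$$

The function $\Gamma_r(t)$ is a polynomial in $e^{-t}$ of degree at most $2r+1$. The absolute values of its coefficients sum to at most $3^{2r+1}$. Hence $Y_J$ is a linear combination, with total coefficient size $e^{O(J)}$, of products containing at most one factor of each of the forms

$$\Phi((z_0-z_*)/\delta),\qquad\Phi(z'),\qquad e^{-\alpha|z-c_Q|^2}.$$

Here $z_*$ is a jump point and $z'$ is one of the variables generating $U$. By (9) and $m'\asymp m$, we have $0\le\alpha\lesssim e^{CJ/m}$, with $J/\infty=0$.

Replace each factor $\Phi(x)$ by $\Phi(x)-\Phi(x-J)$. This changes $Y_J$ by $e^{O(J)-cJ^2}$ in $L^p$. The new factor is the convolution of the normal density with $1_{[0,J]}$.

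Each product is now the Fourier transform of a measure whose variation is dominated by $J^2$ times a centered Gaussian measure. That Gaussian involves at most $J+2$ independent coordinates, with variances at most $v=Ce^{CJ/m}$. Its mass on $\{|\xi|^2>DvJ\}$ is at most $2^{(J+2)/2}e^{-DJ/4}$.

Take $D$ to be a large constant. Lemma 1 then gives a polynomial $P$ of degree at most $\ell$, in the variables of $Y_J$, with

$$\|Y-P\|_p\lesssim e^{-cJ}\qquad\text{whenever}\qquad\ell\ge CJe^{CJ/m}.$$

For finite $m$, choose the largest group with $J\le\varepsilon m\log(1+\ell/m)$, where $\varepsilon$ is a small constant. The condition on $\ell$ holds because $\sqrt{1+x}\,\log(1+x)\le x$. If there is no such group, the claimed bound holds after enlarging $C$. This proves the upper bound in (a).

For $m=\infty$, choose the largest group with $J\le\varepsilon\ell$. Then $4k+1+J\le\ell$ for large $\ell$, which proves (b). ∎

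## Appendix C. Lower Bounds

### C.1 Packing and the Lower Bound in Theorem 2

Fix a nonzero $\psi\in C_c^\infty(\Omega)$ with integral zero. For an integer $1/h$, attach a sign $\epsilon_y$ to each grid cube $y+h\Omega$, and put

$$f_\epsilon=1+ch^s\sum_y\epsilon_y\,\psi((\cdot-y)/h)\in\mathcal F.$$

The function $h\sum_y(\epsilon_y-\epsilon'_y)\psi((\cdot-y)/h)$ has bounded Lipschitz constant. Testing against it shows that $W_1(f_\epsilon,f_{\epsilon'})\gtrsim h^{s+1}$ when a fixed fraction of the signs differ. The Varshamov–Gilbert bound supplies $\exp(ch^{-k})$ such sign vectors.

Let $\pi$ be the nearest-point projection onto the cube. If $\mathcal E(\ell,m)\le c'h^{s+1}$ for a small $c'$, we obtain $\exp(ch^{-k})$ polynomials in $\mathcal P_{\ell,m}$ such that

$$\|P\|_1\lesssim1,\qquad\|\pi\circ P-\pi\circ P'\|_1\gtrsim h^{s+1}\quad(P\ne P').\tag{14}$$

The space $\mathcal P_{\ell,m}$ has dimension $kN$, so a volume comparison gives $h^{-k}\lesssim N\log(1/h)$. This fails when $h^{-k}$ is a large multiple of $N\log N$, which proves the lower bound in Theorem 2(a).

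The consequences stated there follow from $N\le(1+\ell/m)^{3m}$ for $m\le\ell$, and from $2^\ell\le\binom{2\ell}{\ell}\le4^\ell$. ∎

### C.2 The Lower Bound in Theorem 1

**Lemma 10.** *Let $q$ be a complex polynomial of degree at most $\ell$ in one variable, where $\ell\ge1$. For $|\zeta|\le\sqrt\ell$,*

$$|q(\zeta)|\lesssim\sqrt\ell\,\|q\|_1\exp\big(C|\zeta|^2+C\sqrt\ell\,|\operatorname{Im}\zeta|\big).$$

*Proof.* Expansion in Legendre polynomials on $[-\sqrt\ell,\sqrt\ell]$ gives $|q(t)|\le\|q\|_1(C|t|/\sqrt\ell)^\ell$ outside that interval. For a large fixed integer $D$, put

$$\omega(t)=\Big(\frac{\sin(t/\sqrt\ell)}{t/\sqrt\ell}\Big)^{D\ell}.$$

Then $|\omega(t)|\le e^{-t^2/2}$ for $|t|\le\pi\sqrt\ell$, and $|\omega(t)|\le(\sqrt\ell/|t|)^{D\ell}$ elsewhere. Thus $\int_{\mathbb R}|q\omega|\,dt\lesssim\|q\|_1$.

The Fourier transform of $q\omega$ is therefore $O(\|q\|_1)$, and it is supported in $[-D\sqrt\ell,D\sqrt\ell]$. Apply Fourier inversion at $\zeta$, and use $|\omega(\zeta)|\ge e^{-D|\zeta|^2}$. ∎

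Fix $m$, take $\ell$ large, and put $R=\log\ell$. Apply Lemma 10 in each variable to a polynomial from (14). It is bounded by $e^{CR^2}$ on $[-R,R]^m$, and by $e^{CR\sqrt\ell}$ on the complex polydisc of radius $2R$.

By Cauchy's estimate, its Taylor polynomial of degree $O(R\sqrt\ell)$ approximates it within $e^{-R^2}$ on $[-R,R]^m$. These truncations lie in a space of dimension $O(\ell^{m/2}R^m)$ and are bounded by $e^{CR^2}$ on the box. The complement of the box has Gaussian measure $O(e^{-R^2/2})$.

Hence the maps $\pi\circ P$ can be covered in $L^1$ by $\exp(C\ell^{m/2}R^{m+2})$ sets of diameter $O(e^{-R^2/2})$. This contradicts (14) when $h^{-k}$ is a large multiple of $\ell^{m/2}R^{m+2}$. The remaining values of $\ell$ follow by monotonicity. ∎

### C.3 Proof of Proposition 3

Constants here may depend on $\mu$. Choose disjoint compact neighborhoods $S_0,S_1$ of the two parts of the support. Put $\varepsilon=W_p(\mu,P_\#\gamma_m)$, which we may assume is small. Then

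$$\Pr\{P(Z)\in S_i\}\gtrsim1\quad(i=0,1),\qquad\Pr\{P(Z)\notin S_0\cup S_1\}\lesssim\varepsilon^p.$$

For independent $Z,Z'\sim\gamma_m$, the function $q(t)=P(Z\cos t+Z'\sin t)$ is a trigonometric polynomial of degree at most $\ell$. Each of its values has law $P_\#\gamma_m$.

Take $4D\ell$ equally spaced points on the circle, including $0$ and $\pi/2$, where $D$ is a large fixed integer. Suppose all the sampled values lie in $S_0\cup S_1$. Bernstein's inequality $\|q'\|_\infty\le\ell\|q\|_\infty$ gives $\|q\|_\infty\lesssim1$. Consecutive values then differ by $O(1/D)$, so they all lie in the same $S_i$.

However, $q(0)$ and $q(\pi/2)$ are independent, and they lie in different sets with probability $\gtrsim1$. A union bound over the sampled points gives $1\lesssim\ell\varepsilon^p$. ∎
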